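# Exact SDP relaxations without auxiliary variables: necessity of non-intersecting constraints for finite and semi-infinite quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-intersection of the constraints is a standard sufficient condition for the semidefinite programming (SDP) relaxation of a quadratically constrained quadratic program (QCQP) to be exact for every objective. We prove a converse that covers every strengthening of the relaxation by linear matrix inequalities (LMIs) in the original matrix variable. In dimension at least four, a convex body has such an exact relaxation if and only if it is a convex quadric with non-intersecting linear cuts. Convex hollows with finitely many contact points may be removed if and only if they are finitely many ellipsoids. No smoothness is assumed, infinitely many constraints are allowed, and the bound on the dimension is sharp. We also show that, in these dimensions, a compact connected region with smooth boundary has such a relaxation if and only if it is an ellipsoid with ellipsoidal hollows. Both results remain true for hyperbolic programming relaxations.

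## 1. Introduction

Let $n=d+1$. For a closed convex cone $\mathbb J\subseteq\mathbb S^n_+$ and $Q\in\mathbb S^n$, consider the conic problem
$$\eta(\mathbb J,Q)=\inf\{\langle Q,X\rangle: X\in\mathbb J,\ X_{nn}=1\}.$$
We call $\mathbb J$ *spectrahedral* if $\mathbb J=\{X:\mathcal A(X)\succeq0\}$ for a linear map $\mathcal A$ into the symmetric matrices of some size. The problem is then an SDP in $X$ alone. Every spectrahedral cone is a hyperbolicity cone in its linear span [19].

### 1.1 The exact relaxation of a feasible region

Every compact set $S\subseteq\mathbb R^d$ is the feasible region of a possibly semi-infinite QCQP
$$\min\{x^TQx: x=(u,1),\ u\in S\},\tag{1}$$
because its complement is a union of balls. Put
$$\widehat S=\{\lambda(u,1):\lambda\ge0,\ u\in S\},\qquad \mathbb J(S)=\operatorname{co}\{xx^T:x\in\widehat S\}.$$
By separation, $\eta(\mathbb J,Q)$ equals the value of (1) for every $Q$ if and only if $\mathbb J=\mathbb J(S)$. So an exact relaxation with infinitely many linear inequalities always exists. The question is when it is a finite SDP, that is, when $\mathbb J(S)$ is spectrahedral. This depends only on $S$ and not on the constraints chosen to describe it.

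### 1.2 Non-intersecting constraint conditions

Arima, Kim and Kojima [4] compared several sufficient conditions for exactness, including those of [3, 15], and extended them to infinite families of constraints. Up to redundancy and facial reduction, these conditions ask that the boundary of each constraint satisfy all the other constraints. As they point out, such conditions depend on the representation. A basic instance is an ellipsoid with disjoint ellipsoidal hollows [23]. Burer and Yang [11] proved exactness for a ball with non-intersecting linear cuts, after adding second-order cone constraints.

We state the latter condition for a general convex quadric. A *convex body* is a compact convex set with nonempty interior, and $\mathbb L$ denotes a second-order cone.

**(N)** There are a matrix $G$ and vectors $a_1,\dots,a_m$ $(m\ge0)$ such that
$$\widehat C=\{x: Gx\in\mathbb L,\ a_i^Tx\ge0\ (1\le i\le m)\},$$
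and every $x$ with $Gx\in\mathbb L$ and $a_i^Tx=0$ for some $i$ belongs to $\widehat C$.

Necessary conditions are known for linear equations on $X$ [7, 14] and for two linear inequalities [3]. Obstructions to arbitrary LMI descriptions are known for special sets. The cone of $5\times5$ completely positive matrices is not even a projection of a spectrahedron [9], and Nishijima [17] has classified facial exposedness of $\mathbb J(C)$ when $\widehat C$ is a symmetric cone. We know of no earlier classification that allows both arbitrary convex bodies and arbitrary LMIs.

### 1.3 Summary of main results

**Theorem 1.1.** *Let $d\ge4$, and let $C\subseteq\mathbb R^d$ be a convex body. Let $\{U_j\}$ be a family, possibly empty or infinite, of disjoint nonempty open convex subsets of $C$. Assume that any two of the boundaries $\partial C,\partial U_1,\partial U_2,\dots$ have finitely many common points. For $S=C\setminus\bigcup_jU_j$, the following are equivalent.*

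1. *$\mathbb J(S)$ is spectrahedral.*
2. *$\mathbb J(S)$ is a hyperbolicity cone.*
3. *$C$ satisfies (N), and the $U_j$ are finitely many open ellipsoids.*

*In this case, let $B_0=G^T\operatorname{diag}(1,-1,\dots,-1)G$, and let $U_j$ be given by $x^TB_jx<0$. Then*
$$\mathbb J(S)=\{X\succeq0:\ \langle B_j,X\rangle\ge0\ (j\ge0),\ \ GXa_i\in\mathbb L,\ \ a_i^TXa_k\ge0\ (1\le i,k\le m)\}.\tag{2}$$

Thus the known sufficient conditions are also necessary. If any system of LMIs in $X$ is exact, then the classical system (2) is exact. For smooth regions, convexity need not be assumed.

**Theorem 1.2.** *Let $d\ge4$, and let $S\subseteq\mathbb R^d$ be a compact connected $d$-dimensional $C^\infty$ submanifold with boundary. Each of (1) and (2) in Theorem 1.1 is equivalent to $S$ being an ellipsoid with finitely many disjoint ellipsoidal hollows.*

Hence a semi-infinite QCQP with such a feasible region has an exact SDP relaxation in $X$ only if its constraints can be replaced by finitely many that satisfy the conditions of [4].

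### 1.4 Outline of the paper

Section 2 illustrates the main obstruction, and Section 3 develops the tools. Section 4 excludes a short list of model sets. Section 5 shows that curved parts of the boundary are quadrics. Both theorems are proved in Section 6. Section 7 gives examples, and Section 8 lists what remains open.

## 2. An example illustrating the method

We identify quadratic functions of $u$ with linear functionals of $X$. Let $T_1=\{(y,z):|z|\le1-y^2\}$ and
$$\begin{aligned}f_s&=(1+s^2-2sy)^2-z^2-(1-s)^2(y-s)^2\\&=\big[(1-y^2)^2-z^2\big]+(y-s)^2(1-y)(1+y+2s).\end{aligned}$$
For $0<s<1$, this quadratic is nonnegative on $T_1$ and vanishes at $(s,\pm(1-s^2))$ and $(1,0)$. Any quadratic that is nonnegative on $\partial T_1$ and has these zeros is a multiple of $f_s$. Indeed, tangency at the first two points leaves a two-dimensional space, and the third point determines a line in it. For $-1/2<s<0$, however, $f_s(-1,0)<0<f_s(0,1)$.

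Suppose that $\mathbb J(T_1)=\{X:\mathcal A(X)\succeq0\}$. We may take $\mathcal A$ positive definite on the interior. Let $X_s$ be the sum of the matrices $xx^T$ at the three zeros. Then $\mathcal A(X_s)$ is singular for $0<s<1$, hence for all $s$, and so has a kernel vector $v_s$ polynomial in $s$. The functional $v_s^T\mathcal A(\cdot)v_s$ is nonnegative on $T_1$ for every real $s$. It is proportional to $f_s$ on an interval, hence identically. This is a contradiction.

## 3. Limits and boundaries of hyperbolicity cones

### 3.1 Limits

Limits of closed sets are taken in the Painlevé–Kuratowski sense [20, Chapter 4], and we pass to subsequences freely.

Following [12], call a closed convex set $D$ with nonempty interior *rigidly convex of degree at most $N$* if some polynomial $p$ of degree at most $N$ is positive on $\operatorname{int}D$, vanishes on $\partial D$, and has only real zeros on every line meeting $\operatorname{int}D$. Hyperbolicity cones have this property [19]. Cones without interior are considered in their span.

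**Lemma 3.1.** *A limit with nonempty interior of rigidly convex sets of degree at most $N$ is again such a set. If $\Lambda$ is a hyperbolicity cone of degree at most $N$, then so are $\Lambda\cap L$ for every subspace $L$ and $\operatorname{cl}(\Lambda+\mathbb RX_0)$ for every $X_0\in\Lambda$.*

*Proof.* Let $D_k\to D$, and normalize the polynomials so that $p_k\to p\ne0$. Compact subsets of $\operatorname{int}D$ eventually lie in $\operatorname{int}D_k$. By Hurwitz's theorem, on a line meeting $\operatorname{int}D$, either $p$ vanishes identically or its zeros are real and outside $\operatorname{int}D$. Every point lies on a line where $p\not\equiv0$. So $p>0$ on $\operatorname{int}D$, and the first alternative never occurs. Boundary points of $D$ are limits of boundary points of the $D_k$, so $p$ vanishes there.

If $D$ is a cone, apply this to $p_k(X)=p(kX)$. The limit is homogeneous, so $D$ is a hyperbolicity cone. Finally, fix $e\in\operatorname{int}\Lambda$ and replace $L$ by the span of $\Lambda\cap L$. The two cones in the statement are the limits of $(\Lambda-e/k)\cap L$ and $\Lambda-kX_0$. ∎

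The definition of $\mathbb J(\Sigma)$ extends to closed subsets $\Sigma$ of real projective space. We identify closed affine sets with their projective closures. Call $\Sigma$ *good* if $\mathbb J(\Sigma)$ is a hyperbolicity cone. Good sets are semialgebraic, and Lemma 3.1 gives two closure properties.

- The intersection of a good set with a projective subspace is good.
- A limit of projective images of a good set is good, provided that it lies in no quadric. Here $\Sigma_k\to\Sigma$ implies $\mathbb J(\Sigma_k)\to\mathbb J(\Sigma)$ by Carathéodory's theorem.

Call a closed convex set $T$ with nonempty interior and no lines *admissible* if $\partial T\subseteq\Sigma\subseteq T$ for some good $\Sigma$. Admissibility passes to sections through the interior. It also passes to full-dimensional line-free limits of affine images whose boundary lies in no quadric. Every limit of admissible sets used below is of this kind. Such blow-ups go back to Benzécri [6], and rescaling was used to obstruct SDP representations in [21].

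### 3.2 Two obstructions

Let $\Lambda$ be a hyperbolicity cone with nonempty interior and homogeneous polynomial $p$. Since $p(X+ie)$ is a nonzero multiple of $p(e-iX)$,
$$p(X\pm ie)\ne0\qquad\text{for real }X\text{ and }e\in\operatorname{int}\Lambda.\tag{3}$$
The next lemma extends Section 2 by means of the localization of [5].

**Lemma 3.2.** *Let $W$ be a finite-dimensional space of real functions on a set $A$, and let $\Lambda\subseteq W^*$ be a hyperbolicity cone containing all point evaluations. Let a finite group act on $A$ and preserve $W$. Let $f_s\in W$ and $X_s\in W^*$ be analytic in $s\in\mathbb R$. Assume that, for $s$ in an open interval:*

- *$0\ne f_s\in\Lambda^*$;*
- *$X_s$ is a positive combination of the evaluations at a finite invariant set $Z_s$ of zeros of $f_s$;*
- *every invariant nonnegative function in $W$ vanishing on $Z_s$ is a multiple of $f_s$.*

*Then no $f_s$ $(s\in\mathbb R)$ takes both signs on $A$.*

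*Proof.* The evaluations span $W^*$, so $\Lambda$ has an interior point $e$. On the interval $X_s\in\partial\Lambda$, so $p(X_s)\equiv0$. Let $\mu\ge1$ be the least degree for which the homogeneous Taylor term $p_s$ of $p$ at $X_s$ is not identically zero in $s$.

Suppose $p_s\ne0$. Since $p_s(V)=\lim_{t\downarrow0}t^{-\mu}p(X_s+tV)$, Hurwitz's theorem and (3) show that $p_s$ has no zero in the tube $W^*+i\operatorname{int}\Lambda$. In particular $p_s(e)\ne0$. By the Gauss–Lucas theorem, the linear form $g_s=\partial_e^{\mu-1}p_s$ has no zero in the tube either. Hence $g_s$ or $-g_s$ lies in $\Lambda^*\setminus\{0\}$. Euler's identity for $\partial_e^{\mu-1}p$ gives $g_s(X_s)=0$.

The average of $g_s$ over the group is analytic in $s$. Outside a discrete set of $s$, it is nonzero and has one sign on $A$. It is proportional to $f_s$ on the interval, hence for all $s$. The claim follows by continuity. ∎

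A rational $X_s$ is also allowed, since it can be multiplied by the square of a denominator.

The second obstruction says that a developable part of $\partial\Lambda$ has no real cuspidal edge. It is related to the unramifiedness of real fibered morphisms [16].

**Lemma 3.3.** *Let $\Lambda\subseteq\mathbb R^4$ be a hyperbolicity cone with nonempty interior. Let $g_s\in\Lambda^*$ be analytic on an interval, with $g_s$ and its derivative $g'_s$ independent. If each plane $P_s=\{g_s=g'_s=0\}$ is spanned by points of $\Lambda$, then the planes $P_s$ have a common nonzero point.*

*Proof.* The polynomial $p$ vanishes on $P_s$. Suppose that $g_s,g'_s,g''_s,g'''_s$ are independent somewhere, say at $s=0$. Choose $X$, $V$ and $e\in\operatorname{int}\Lambda$ with
$$g_s(X)=s^3+O(s^4),\qquad g_s(V)=s+O(s^2),\qquad g_s(e)=1+O(s).$$
Solving $X+\alpha V+\beta e\in P_s$ gives analytic functions $\alpha=-3s^2+O(s^3)$ and $\beta=2s^3+O(s^4)$. The identity $p(X+\alpha V+\beta e)=0$ persists for small complex $s$. For small $\varepsilon>0$, there is $s=i\varepsilon+O(\varepsilon^2)$ with $\alpha=3\varepsilon^2$. At this $s$, the number $\beta$ is not real, contradicting (3).

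So the Wronskian of $g_s$ vanishes identically. By analyticity, $g_s(X^*)\equiv0$ for some $X^*\ne0$. Then $X^*\in P_s$ for all $s$. ∎

## 4. Excluded model sets

For $\kappa>0$, put $a=1+\kappa^2$. In addition to $T_1$, define
$$\begin{aligned}
T_2&=\{(y,z): z\ge y^2\text{ if }y\ge0,\ \ z\ge ay^2\text{ if }y\le0\},\\
T_3&=\operatorname{cl}\{(x,y,z):x>0,\ z\ge x^2+y^2/x\},\\
T_4&=\{(y,z,x_1,x_2):z\ge y^2,\ x_1,x_2\ge0\},\qquad T_5=\mathbb R^4_+.
\end{aligned}$$
The last two correspond to symmetric cones and so belong to the setting of [9, 17]. We need them in the following form.

**Lemma 4.1.** *None of $T_1,\dots,T_5$ is admissible.*

*Proof.* In each case we contradict Lemma 3.2. Unless stated otherwise, $A=\partial T_i$, $\Lambda=\mathbb J(\Sigma)$, and the group is trivial. Section 2 treats $T_1$.

**The set $T_2$.** Let
$$\ell=\kappa y+s(z-2y+1),\qquad f_s=z-ay^2+\ell^2,$$
with $s>0$ small. Since $z-2y+1\ge0$ on $T_2$, we have $f_s\ge0$ there. It vanishes at $(1,1)$ and at the two points where $\ell=0$ meets $z=ay^2$, both of which have $y<0$. Tangency at these two points leaves the span of $z-ay^2$ and $\ell^2$, and the zero $(1,1)$ then gives uniqueness.

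For $s<0$, the function $\ell$ vanishes at some $(y,y^2)$ with $0<y<1$. There $f_s=-\kappa^2y^2<0$, whereas $f_s(0,0)>0$.

**The set $T_3$.** Use the symmetry $y\mapsto-y$. On $\partial T_3$ we have $x^3=xz-y^2$. So invariant quadratics are the functions "quadratic in $(x,z)$ plus a multiple of $x^3$" on $D=\{x\ge0,\ z\ge x^2\}$. Let
$$\ell=(s-1)(s-3)z-(s^2-8s+5)x-4s,\qquad F_s=\ell^2+4(x-2)^2\big((s^2-1)x-s^2\big).$$
Obtain the quadratic $f_s$ from $F_s$ by replacing $x^3$ with $xz-y^2$. For $s>1$, we have $f_s\ge F_s$ on $T_3$. Expansion gives
$$F_s(x,x^2)=(s-1)^2x(x-1)^2\big((s-3)^2x+8(s-2)\big).\tag{4}$$

Let $2<s<3$. Clearly $F_s\ge0$ when $x\ge s^2/(s^2-1)$. For smaller $x\ge0$, (4) shows that $\ell(x,x^2)\ne0$, so it is negative, as it is at $x=0$. Since $\ell$ decreases in $z$, we get $F_s(x,z)\ge F_s(x,x^2)\ge0$. Thus $F_s\ge0$ on $D$.

The function $F_s$ vanishes at $(0,0)$, $(1,1)$ and the interior point $P=(2,\,4+2(s-1)/(3-s))$. Given another nonnegative function with these zeros, subtract a multiple of $F_s$ to cancel $x^3$. The remainder is a binary quadratic form centered at $P$. It has a double root in the direction of $(1,1)$ and a different root in the direction of $(0,0)$, so it is zero.

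For $1<s<2$, (4) changes sign on $x>0$.

**The set $T_4$.** Intersect $\mathbb J(\Sigma)$ with the hyperplane defined by $z-y^2$. This gives $\Lambda=\mathbb J(A)$, where $A$ is the part of $T_4$ with $z=y^2$. Use the symmetry $(y,x_1,x_2)\mapsto(-y,x_2,x_1)$ and
$$f_s=(1-sy^2-x_1-x_2)^2+x_1(y-1)^2+x_2(y+1)^2-3x_1x_2.$$
This is nonnegative when $x_1x_2=0$. Fix $y$ and $\sigma=x_1+x_2$. A minimum with $x_1x_2>0$ requires $x_1-x_2=4y/3$ and $y^2<9\sigma^2/16$. Its value is
$$(1-\sigma/2)^2+by^2+s^2y^4,\qquad b=(1+2s)\sigma-2s-4/3.\tag{5}$$
Let $0<s<1/3$. As a function of $y^2\in[0,9\sigma^2/16]$, (5) is nonnegative at both ends. An interior minimum requires $b<0$, hence $\sigma<4/3$ and $y^2<1$. Its value is then $(1-\sigma/2)^2-s^2y^4>0$. Thus $f_s\ge0$ on $A$.

In the coordinates $(y,x_1,x_2)$, it vanishes at
$$(\pm s^{-1/2},0,0),\quad(1,1-s,0),\quad(-1,0,1-s),\quad(0,1,1).$$
Another invariant nonnegative function with these zeros agrees with a multiple of $f_s$ on $x_1=x_2=0$. By the third and fourth zeros, the difference has the form $\alpha[x_1(y-1)^2+x_2(y+1)^2]+\beta x_1x_2$. The last zero forces $\alpha=\beta=0$.

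For $s<-1/3$, (5) is negative at $\sigma=2$ and small $y\ne0$, whereas $f_s(0,0,0)=1$.

**The set $T_5$.** Use homogeneous coordinates $x\in\mathbb R^5_+$ and cyclic symmetry. By [13], the form
$$f_s=\sum_{i\in\mathbb Z/5}\big(x_i^2-sx_ix_{i+1}+(s^2-2)x_ix_{i+2}\big)$$
is copositive for $s=2\cos\theta$ with $0<\theta<\pi/5$. It vanishes at the points $e_{i-1}+se_i+e_{i+1}$. A circulant matrix with entries $c_0,c_1,c_2$ that is nonnegative on $A$ and has these zeros satisfies $2c_1+sc_0=0$ and $c_0+sc_1+c_2=0$. This gives uniqueness. For $s>2$, we have $f_s(e_1+e_2)<0<f_s(e_1)$. ∎

**Lemma 4.2.** *No good subset $\Sigma$ of the projective plane has either of the following properties.*

1. *$\Sigma$ contains $\partial T_2$ and misses $\operatorname{int}T_2$.*
2. *$\Sigma$ misses the open triangle $\{x_1,x_2,x_3>0\}$, and contains its boundary and the adjacent triangle $\{x_1,x_2\ge0\ge x_3\}$.*

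*Proof.* Again we contradict Lemma 3.2.

(1) Let $\ell=s(z+2ay+a)-\kappa y$ and $f_s=y^2-z+\ell^2$, with $s>0$ small. Then $f_s\ge0$ on $\partial T_2$. It vanishes at $(-1,a)$ and at the two points where $\ell=0$ meets $z=y^2$, both of which have $y>0$. It is negative on the open chord between the latter two. The negative set of a quadratic form is connected in projective space, so here it lies in $\operatorname{int}T_2$. Hence $f_s\ge0$ on $\Sigma$. Uniqueness follows as for $T_2$. For $s<0$, $f_s$ is positive at the origin and negative at a zero $(y,ay^2)$ of $\ell$ with $-1<y<0$.

(2) Take $A=\Sigma$ and $f_s=(x_1+x_2-sx_3)^2-4x_1x_2$. For $s>0$, this defines the unique conic tangent to the sides at $(1,1,0)$, $(s,0,1)$ and $(0,s,1)$. It is negative only inside the triangle. For $s<0$, we have $f_s(1,1,2/s)<0<f_s(1,0,0)$. ∎

## 5. Curved parts of the boundary

Consider an analytic graph
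$$z=\varphi(u)=q(u)+c(u)+O(|u|^4),\qquad u\in\mathbb R^k,$$
where $q$ is a positive definite quadratic form and $c$ is a cubic form. The condition that $q$ divides $c$ says that some quadric has third-order contact with the graph at the origin. It is therefore projectively invariant.

We use the classical **Maschke–Pick–Berwald theorem** [18]: if $k\ge2$ and this condition holds at every point of a connected hypersurface with definite second fundamental form, then the hypersurface lies in a quadric.

**Proposition 5.1.** *Let $\Sigma\subseteq\mathbb R^{k+1}$ be compact and good. Then $q$ divides $c$ in each of the following cases.*

- **(a)** *$k=3$. Near $0$, the set $\Sigma$ contains the graph and lies in $\{z\le\varphi\}$.*
- **(b)** *$k=3$, and $z>0$ on $\Sigma\setminus\{0\}$. Near $0$, the set $\Sigma$ contains the graph and lies in $\{z\ge\varphi\}$.*
- **(c)** *$k=2$, $z>0$ on $\Sigma\setminus\{0\}$, and $\Sigma$ lies in $\{z\ge\varphi\}$ near $0$. For every $\delta>0$, the graph points with $u_1\ge\delta|u|$ that are close enough to $0$ belong to $\Sigma$. No sequence in $\Sigma$ tends to $0$ along a direction with $z=0$ and $u_1<0$.*

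*Proof.* We may assume that $q=|u|^2$. Suppose that $q$ does not divide $c$.

**Step 1: small slices.** Put $\lambda=0$ in (a) and (b), and $\lambda(\xi)=\xi_1$ in (c). Slice $\Sigma$ by the hyperplane
$$u=\varepsilon\xi,\qquad z=\varepsilon^2(1+\lambda(\xi)).$$
Let $g=1+\lambda-|\xi|^2$. For bounded $\xi$,
$$(z-\varphi)/\varepsilon^3=g(\xi)/\varepsilon-c(\xi)+O(\varepsilon).\tag{6}$$
Let $A$ be the sphere $\{g=0\}$ in (a) and (b), and the arc $\{g=0,\ \xi_1\ge0\}$ in (c).

Fix a complement of $\mathbb Rg$ among the quadratics. Let $W$ be the space of functions $f+tc$ on $A$, with $f$ in this complement and $t\in\mathbb R$. This expression is unique because $q\nmid c$. Identify $f+tc$ with the quadratic $f+tg/\varepsilon$. The cone $\mathbb J$ of the slice then becomes a cone $\Lambda_\varepsilon\subseteq W^*$. Let $\Lambda$ be a limit of these cones as $\varepsilon\downarrow0$.

By (6) and the implicit function theorem, $\Lambda$ contains all evaluations at points of $A$. So it has nonempty interior and is a hyperbolicity cone by Lemma 3.1. We claim that
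$$f+tc\ge0\text{ on }A\quad\Longrightarrow\quad f+tc\in\Lambda^*,\tag{7}$$
provided that $t<0$ in (a), and $t>0$ in (b) and (c).

We may assume that $f+tc>0$ on $A$. It then suffices to show that $f+tg/\varepsilon\ge0$ on the slices for small $\varepsilon$. In (b) and (c), the slices are uniformly bounded in $\xi$. In (a), the term $tg/\varepsilon$ dominates $f$ for $|\xi|\ge2$. On bounded parts of the slices, (6) gives $tg/\varepsilon\ge tc+O(\varepsilon)$. So a limit of points violating the inequality satisfies $g=0$ and $f+tc\le0$. In (c) it also satisfies $\xi_1\ge0$. This contradiction proves (7).

**Step 2: case (c).** Parametrize $A$ by an angle $\theta\in[\theta_-,\theta_+]$. Its length lies strictly between $\pi$ and $2\pi$. The space $W$ is spanned by the trigonometric polynomials of degree two and one third harmonic.

The third harmonic of $\prod_{j=1}^6\sin\frac{\theta-\theta_j}2$ is $-\frac1{32}\cos(3\theta-\frac12\sum_j\theta_j)$. Hence this product lies in $W$ with $t>0$ exactly when $\sum_j\theta_j$ has a prescribed value modulo $4\pi$. Let $f_s$ be the product with roots
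$$\alpha,\ \alpha,\ \beta+s,\ \beta+s,\ \theta_-,\ r-2s,\qquad\text{where }\theta_+-2\pi<r<\theta_-.$$
Since $\theta_+-\theta_->\pi$, we can choose distinct $\alpha,\beta\in(\theta_-,\theta_+)$ that give the prescribed sum.

For small $s$, we have $f_s\ge0$ on $A$, so $f_s\in\Lambda^*$. Take $Z_s=\{\alpha,\beta+s,\theta_-\}$. Uniqueness holds because a nonzero trigonometric polynomial of degree two cannot have five zeros, counted with multiplicity. But $f_s$ changes sign on $A$ when $r-2s\in(\theta_-,\theta_+)$. This contradicts Lemma 3.2.

**Step 3: a four-dimensional cone in cases (a) and (b).** Replacing $c$ by $-c$ if necessary, we may use (7) with $t=-1$.

For a unit vector $e$, write $\xi=\sigma e+y$ with $y\in e^\perp\cong\mathbb R^2$. Division gives
$$c=|\xi|^2l(\xi)+\sigma b(y)+c_0(y),$$
where $l,b,c_0$ are forms of degrees $1,2,3$. The functions in $W$ that vanish with their differentials at $\pm e$ form the space
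$$W_1=\{Q(y)+t(\sigma b(y)+c_0(y)):Q\in\mathbb S^2,\ t\in\mathbb R\}.$$
Let $X_0$ be the sum of the evaluations at $\pm e$. The dual of $\operatorname{cl}(\Lambda+\mathbb RX_0)$ is $\Lambda^*\cap W_1$. By Lemma 3.1, the quotient of $\operatorname{cl}(\Lambda+\mathbb RX_0)$ by $W_1^\perp$ is a hyperbolicity cone $\Lambda_1\subseteq\mathbb S^2\times\mathbb R$ with nonempty interior.

Put $\psi(y)=\sqrt{b(y)^2+c_0(y)^2/|y|^2}$. For $|y|=1$ and $\sigma^2+\rho^2=1$, the evaluation at $\sigma e+\rho y$ equals $\rho^2(yy^T,\sigma b(y)+\rho c_0(y))$. The Cauchy–Schwarz inequality, closedness and (7) therefore give
$$\gamma(y):=(yy^T,\psi(y))\in\Lambda_1,\qquad Q\ge\psi\ \Longrightarrow\ (Q,-1)\in\Lambda_1^*.\tag{8}$$

We compute $\psi$ from the Maxwell–Sylvester representation of $c$. The six zeros of $c$ on the complex conic $\xi^T\xi=0$ form three conjugate pairs. So there are real unit vectors $v_1,v_2,v_3$ such that $c$ is a nonzero multiple of $\prod_jv_j^T\xi$ modulo $|\xi|^2$. For $|y|=1$, we have $\psi(y)=|c(e+iy)|$. Hence, up to a positive constant,
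$$\psi(y)^2=\frac{q_1(y)q_2(y)q_3(y)}{|y|^2},\qquad q_j(y)=(v_j^Te)^2|y|^2+(v_j^Ty)^2.\tag{9}$$
The eigenvalues of $q_j$ are $1$ and $(v_j^Te)^2$. Choose $e$ generically, so that:

- $0<(v_j^Te)^2<1$ for each $j$;
- if $v_i\ne\pm v_j$, then $(v_i^Te)^2\ne(v_j^Te)^2$, and the projections of $v_i,v_j$ to $e^\perp$ are neither parallel nor orthogonal.

Then $\psi$ is positive and analytic for $y\ne0$. It is not rational, because (9) has a simple pole along $y^Ty=0$.

**Step 4: quadratic majorants of $\psi$.** A quadratic form $Q\ge\psi$ touches $\psi$ in finitely many directions. Consider the convex hull of $\{\gamma(y):|y|=1\}$, and support it at its highest point above a positive definite matrix of trace one. This expresses that matrix as a convex combination of matrices $yy^T$ at contact directions of a single majorant.

Consequently, the semialgebraic set of pairs of distinct contact directions of a common majorant is infinite. It contains a nonconstant analytic arc $(y_1(s),y_2(s))$. The majorant $Q_s$ is determined by its value and derivative at $y_1(s)$ and its value at $y_2(s)$, so it is analytic in $s$.

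Both directions move. If $y_1$ were fixed, the $Q_s$ would differ by multiples of the square of a linear form vanishing at $y_1$. Only the least majorant in that family has a second contact, so $Q_s$ and $y_2$ would be constant too.

After shrinking the interval, $Q'_s\ne0$. The functional $g_s=(Q_s,-1)$ and its derivative both vanish at $\gamma(y_1(s))$ and $\gamma(y_2(s))$. By (8) and Lemma 3.3, there is a fixed nonzero point
$$(Y,\zeta)=\alpha(s)\gamma(y_1(s))+\beta(s)\gamma(y_2(s)).$$
Since both directions move, $Y$ is nonsingular. Scale the point so that $\det Y=\epsilon\in\{1,-1\}$, and put $R=Y\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then
$$y_1^TY^{-1}y_1=1/\alpha,\qquad Ry_1=\pm\beta\det(y_1,y_2)\,y_2,\qquad\alpha\beta\det(y_1,y_2)^2=\epsilon.$$
As $\psi$ is even and homogeneous of degree two, it follows that
$$\psi(y)+\epsilon\psi(Ry)=\zeta\,y^TY^{-1}y$$
on an open set. If $\zeta\ne0$, isolating $\psi(Ry)$ and squaring makes $\psi$ rational. Hence $\zeta=0$, $\epsilon=-1$ and $\psi\circ R=\psi$.

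So $R$ preserves the pole of (9) and is an orthogonal reflection. It permutes the $q_j$ and preserves their eigenvalues, so it fixes each of them. The projection of each $v_j$ is thus an eigenvector of $R$. By the choice of $e$, all the $v_j$ are parallel.

On the unit circle, $\psi$ is now a positive multiple of $((v_1^Te)^2+\tau)^{3/2}$, where $\tau=(v_1^Ty)^2$. This is strictly convex in $\tau$. The majorants $Q_s$ and $Q_s\circ R$ share two contact directions, so they coincide. Therefore $Q_s$ is affine in $\tau$. An affine majorant of a strictly convex function touches it only at the ends of the interval. This contradicts the motion of $y_1(s)$. ∎

## 6. On Theorems 1.1 and 1.2

### 6.1 Sufficiency

We prove formula (2) by the method of [11, 22, 23]. No assumption on contacts is needed here. By [22], a matrix $X\succeq0$ with $\langle B,X\rangle\ge0$ (respectively $=0$) is a sum of matrices $xx^T$ with $x^TBx\ge0$ (respectively $=0$).

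The inclusion $\subseteq$ in (2) is immediate. For the converse, first suppose that there are no hollows. Condition (N) and the decomposition give
$$Y\succeq0,\quad Ya_i=0,\quad\langle B_0,Y\rangle\ge0\quad\Longrightarrow\quad Y\in\mathbb J(C).\tag{10}$$
Let $X$ span an extreme ray of the right side of (2). By (10), we may assume that every $Xa_i\ne0$. Since $Xa_i\in\widehat C$, the matrix $X_i=Xa_ia_i^TX/(a_i^TXa_i)$ lies in $\mathbb J(C)$. Put $\beta_i=\langle B_0,X_i\rangle\ge0$.

- If some $\beta_i=0$, then (10) applies to $X-X_i$.
- Suppose all $\beta_i>0$ and some $a_i^TXa_k=0$. Then $Y=X-X_i-X_k\succeq0$ annihilates $a_i$ and $a_k$. With $\theta=\beta_i/(\beta_i+\beta_k)$, (10) applies to both $X_i+\theta Y$ and $X_k+(1-\theta)Y$.
- Otherwise all constraints involving the $a_i$ are strict. Then $X$ is extreme in $\{X\succeq0:\langle B_0,X\rangle\ge0\}$, so it has rank one. It equals $X_1$ if $m\ge1$, and the case $m=0$ is immediate.

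In every case $X\in\mathbb J(C)$.

Now let $X$ be extreme in $\mathbb J(C)\cap\{\langle B_j,X\rangle\ge0\ (j\ge1)\}$. If some $\langle B_j,X\rangle=0$, then $X\in\mathbb J(\partial U_j)\subseteq\mathbb J(S)$. Otherwise $X$ is extreme in $\mathbb J(C)$ and comes from a point of $S$. This proves (2), and hence sufficiency in both theorems. ∎

### 6.2 Patches and ridges

Stratify the boundary of a semialgebraic convex body in $\mathbb R^d$, compatibly with its facets [8]. Call strata of dimension $d-1$ *patches* and strata of dimension $d-2$ *ridges*. We may assume that each patch is analytic, lies in an irreducible algebraic hypersurface, and has second fundamental form of constant rank, called its *rank*. Near a generic point of a ridge, the boundary consists of two sheets.

A generic four-dimensional affine section turns a patch of rank $\rho$ into a patch of rank $\min(\rho,3)$. By Bertini's theorem, it preserves the irreducibility and degree of the hypersurface. So, to show that a patch lies in a quadric, it suffices to treat such sections.

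**Lemma 6.1.** *Suppose that two patches of rank at least two lie in distinct quadrics and share a ridge. At infinitely many points of the ridge, both quadrics are smooth and one of the following holds: their tangent hyperplanes differ, or a planar section has an affine blow-up equal to $T_2$.*

*Proof.* By convexity, suitably signed homogeneous equations $g_1,g_2$ of the quadrics have one positive and at least three negative eigenvalues. Their singular loci have dimension at most $d-4$.

Suppose that tangent hyperplanes and second fundamental forms agree on an open part of the ridge. At each such point $x$, we have $g_2-\lambda_xg_1=t_xm_x\ne0$, where $t_x,m_x$ are linear and $t_x$ defines the tangent hyperplane. A difference of two such products has at most two eigenvalues of each sign. So $\lambda_x$ is constant, and the tangent hyperplane is locally constant along the ridge. This forces rank at most one, a contradiction.

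At a point where only the tangent hyperplanes agree, choose a tangent direction $y$, transversal to the ridge, in which the two curvatures are positive and distinct. Let $z$ be the inner normal coordinate. The blow-up $(y,z)\mapsto(y/\varepsilon,z/\varepsilon^2)$ of this planar section gives $T_2$, up to scaling and reflection. ∎

We record two elementary facts.

**[a]** Among the extreme points of a semialgebraic planar convex body, the corners and the points of positive curvature are dense. At such a point, an affine blow-up gives $\mathbb R^2_+$ or $\{z\ge y^2\}$. No product of two of these sets is admissible, since the product is $T_4$ or $T_5$ or has $T_1$ as a section.

**[b]** A convex body whose boundary lies in a quadric $\{g=0\}$ is an ellipsoid. Indeed, on every line through an interior point with $g\ne0$, the function $g$ has a root on each side. So its quadratic part is definite.

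### 6.3 Admissible convex bodies

**Lemma 6.2.** *In an admissible convex body $T\subseteq\mathbb R^d$ with $d\ge4$, every patch of positive rank has rank at least two and lies in a quadric.*

*Proof.* We may assume that $d=4$. Let $\Sigma$ be good with $\partial T\subseteq\Sigma\subseteq T$. Rank three is settled by Proposition 5.1(b) and the Maschke–Pick–Berwald theorem. Let the rank be $\rho\in\{1,2\}$.

**A limit along a face.** Locally, the tangent hyperplanes of the patch form an analytic semialgebraic family $\{\ell_\tau=0\}$, $\tau\in\mathbb R^\rho$, with $\ell_\tau\ge0$ on $T$. The face $F_\tau=T\cap\{\ell_\tau=0\}$ has dimension $3-\rho$, and $\partial_\tau\ell_\tau$ vanishes on it. The map $\tau\mapsto F_\tau$ is outer semicontinuous, hence generically continuous [20, Theorem 5.55]. Take $\tau=0$ to be a point of continuity.

Choose affine coordinates $(w,y,z)$, with $y\in\mathbb R^\rho$, such that
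$$\ell_\tau=z-2\tau^Ty+\tau^TM(w)\tau+O\big(|\tau|^2(|y|+|z|)+|\tau|^3\big).$$
Here $M(w)$ is affine in $w$ and positive semidefinite on $F_0\subseteq\{y=z=0\}$. Differentiating $\partial_\tau\ell_\tau=0$ along the patch gives $dy=M\,d\tau$. So $M$ is positive definite on the relative interior of $F_0$.

Under $(w,y,z)\mapsto(w,y/\varepsilon,z/\varepsilon^2)$, the body $T$ converges to the admissible set
$$\Big\{(w,y,z):w\in F_0,\ \begin{pmatrix}M(w)&y\\y^T&z\end{pmatrix}\succeq0\Big\}.\tag{11}$$
Indeed, the inequalities $\ell_{\varepsilon\tau}\ge0$ give one inclusion. For the other, points of $F_{\varepsilon\tau}$ give all limits $(w,M(w)\tau,\tau^TM(w)\tau)$ with $w\in F_0$, and (11) is their closed convex hull.

**Rank one.** The scalar $M$ is positive at some extreme point of the planar body $F_0$. Blowing up $w$ at a suitable nearby extreme point gives one of the products in [a]. This is impossible.

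**Rank two.** Now $F_\tau$ is a segment, and we may assume that its endpoints are analytic in $\tau$. Write $F_0=\{0\le w\le1\}$.

Suppose that $M$ has rank one at an endpoint, say $w=0$. After a linear change of $y$, we have $M(w)=\operatorname{diag}(1+\nu w,w)$ for some $\nu$. Under $(w,y_2)\mapsto(w/\varepsilon^2,y_2/\varepsilon)$, the set (11) converges to $\operatorname{cl}\{w>0,\ z\ge y_1^2+y_2^2/w\}$. Its section $w=y_1$ is $T_3$, which is impossible.

Hence $M$ is positive definite at an endpoint, say $w=0$. Let $\alpha(\tau)$ be the corresponding endpoint of $F_\tau$. It traces an immersed surface because $dy=M\,d\tau$. Adding a linear function of $y$ to $w$, we arrange that its tangent plane at $\alpha(0)=0$ is $\{w=z=0\}$.

Minimizing $\ell_\tau$ over small $\tau$ shows that, near $0$, the body $T$ lies above an analytic graph
$$z=\varphi(w,y)=y^TM(w)^{-1}y+O(|y|^3).$$
This graph is swept out by the lines containing the $F_\tau$. Its part on the positive side of the surface $\alpha$ lies in $\partial T$.

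Next we show that the tangent cone of $T$ at $0$ contains no vector with $z=0$ and $w<0$. Otherwise, since it contains the $y$-plane, it contains the negative $w$-direction on its boundary. That direction is then a limiting direction of $\partial T$. On the other hand, the two endpoints of $F_0$ generate a face of $\mathbb J(F_0)$, and hence of $\mathbb J(\Sigma)$. All faces of a hyperbolicity cone are exposed [19]. So some quadratic is nonnegative on $\Sigma$ and equals $w(1-w)$ on $F_0$. It decreases strictly at $0$ in the negative $w$-direction, a contradiction.

Proposition 5.1(c) therefore applies to every section $w=l(y)$ with $l\ne0$ linear. Let $q(y)=y^TM(0)^{-1}y$, and write the cubic term of $\varphi$ as $wb(y)+c_0(y)$. Then $q$ divides $lb+c_0$ for all $l\ne0$, so it divides both $b$ and $c_0$. Divisibility of $b$ says that all the matrices $M(w)$ are proportional. The same conclusions hold at every nearby $\alpha(\tau)$.

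Pass to homogeneous coordinates. By proportionality, the two-dimensional span of $F_\tau$ contains an analytic vector $v(\tau)\ne0$ annihilated by $\ell_\tau$ and its first and second derivatives. Differentiating these equations gives $\partial_kv=\kappa_k\alpha$ modulo $v$, and
$$\kappa_k\,(\partial_i\partial_j\ell)(\alpha)=-(\partial_i\partial_j\partial_k\ell)(v).$$
The right side is symmetric in $i,j,k$, while the matrix $((\partial_i\partial_j\ell)(\alpha))$ has rank two. Hence $\kappa_1=\kappa_2=0$, and all the lines pass through one projective point $v$.

The patch is thus locally a cone. Projection from $v$ identifies its transversal sections projectively. Since $q$ divides $c_0$ at every $\alpha(\tau)$, a fixed section lies in a quadric by the Maschke–Pick–Berwald theorem. So does the patch. ∎

**Proposition 6.3.** *Every admissible convex body $C\subseteq\mathbb R^d$ with $d\ge4$ satisfies (N).*

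*Proof.* **No two facets share a ridge.** Otherwise a four-dimensional section has a planar face $F$ along which two facets meet. Stretching the two transversal coordinates gives $F\times\mathbb R^2_+$, contradicting [a].

**No two curved patches in distinct quadrics share a ridge.** By Lemmas 4.1, 6.1 and 6.2, the quadrics would be transversal at some point of the ridge. Both second fundamental forms are nonzero on the tangent space of the ridge, so both are positive in some direction $y$ tangent to it. Take the section spanned by $y$ and two transversal directions. Its blow-up is $\{z_1\ge y^2,\ z_2\ge y^2\}$. The section $z_1+z_2=2$ of this set is $T_1$, a contradiction.

**Every facet $F$ is an ellipsoid.** Stretching the normal coordinate gives $F\times\mathbb R_+$, which is projectively a pyramid over $F$. Apply the preceding two statements and Lemma 6.2 to this pyramid. It has no lateral facet, since that would share a ridge with the base. Its lateral surface stays connected after the strata of dimension at most $d-3$ are removed, so it lies in a single quadric. By [b], $F$ is an ellipsoid.

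**Conclusion.** Let $F_1,\dots,F_m$ be the facets of $C$, with inequalities $a_i^Tx\ge0$. They are strictly convex, so any two meet in at most one point. Their union is therefore homotopy equivalent to a graph. Since $\partial C$ is a sphere of dimension at least three, Alexander duality shows that $N=\partial C\setminus\bigcup_iF_i$ is nonempty and connected. It stays connected when a closed semialgebraic set of dimension at most $d-3$ is removed.

Hence $N$ lies in a single quadric. Its form has one positive and at least three negative eigenvalues, so it can be written as $B_0$ with $G$ surjective. By connectedness away from the singular locus, we can choose the sign of $G$ so that $N$ lies in the boundary of $K=\{x:Gx\in\mathbb L\}$.

The closure of $N$ contains the relative boundaries of the facets, and thus all extreme points of $C$. So
$$\widehat C\subseteq K\cap\{a_i^Tx\ge0\ (1\le i\le m)\},\qquad\widehat F_i\subseteq K\cap\{a_i^Tx=0\}.$$
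Each hyperplane $a_i^Tx=0$ meets $\operatorname{int}K$, since the quadric contains no hyperplane. In both inclusions, the relative boundary of the smaller cone therefore lies in that of the larger, and the dimensions agree. Both are thus equalities, which is (N). ∎

### 6.4 Proof of Theorem 1.1

It remains to show that statement 2 implies statement 3. Assume that $S$ is good. Since $\partial C\subseteq S\subseteq C$, Proposition 6.3 gives (N). The $U_j$ are the connected components of the semialgebraic set $C\setminus S$, so they are semialgebraic and finite in number.

Fix a hollow $U$. Then $\partial U\subseteq S$. Near all but finitely many points of $\partial U$, the set $S$ coincides with the complement of $U$.

Suppose that $\partial U$ contains a segment. Take a planar section through this segment and a point of $U$. Choose coordinates in which the section of $\operatorname{cl}U$ lies in $z\ge0$ and meets $z=0$ in $0\le y\le1$. Stretch $z$. The section of $U$ tends to the half-strip $0\le y\le1$, $z\ge0$. The limit of the section of $S$ misses the interior of this half-strip, and contains its boundary and the opposite half-strip. In the coordinates $(x_1,x_2,x_3)=(y,1-y,z)$, this contradicts Lemma 4.2(2).

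So $U$ is strictly convex, and all its patches have rank $d-1$. By Proposition 5.1(a), applied to four-dimensional sections, each patch lies in a quadric.

Suppose that two distinct quadrics share a ridge. Apply Lemma 6.1 at a point that is not a contact point. If the tangent hyperplanes differ, a planar blow-up of $S$ is the complement of an open wedge, contradicting Lemma 4.2(2). Otherwise we contradict Lemma 4.2(1). Hence $\partial U$ lies in one quadric, and $U$ is an ellipsoid by [b]. ∎

### 6.5 Proof of Theorem 1.2

Sufficiency was proved in Section 6.1. Assume that $S$ is good. By connectedness, $S=\operatorname{cl}D_0\setminus\bigcup_{j\ge1}D_j$, where the $D_j$ are the bounded domains enclosed by the components of $\partial S$. Each $\partial D_j$ is semialgebraic and $C^\infty$, hence analytic [8, Chapter 8].

Near a point of $\partial D_j$ farthest from the origin, the second fundamental form is definite and $D_j$ lies on the convex side. For $j=0$, the tangent hyperplanes at these points also meet $S$ only at their points of tangency. So four-dimensional sections satisfy Proposition 5.1(a) if $j\ge1$, and Proposition 5.1(b) if $j=0$.

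An open part of $\partial D_j$ therefore lies in a nondegenerate convex quadric. By analyticity all of $\partial D_j$ does, and by compactness the quadric is an ellipsoid. ∎

## 7. Examples

**Example 7.1.** Let $d\ge4$. By Theorem 1.1, a strictly convex body has an exact SDP relaxation in $X$ only if it is an ellipsoid. This excludes the $\ell_p$-balls with $1<p<\infty$ and $p\ne2$. It also excludes every full-dimensional intersection of finitely many ellipsoids that is not itself an ellipsoid.

Burer [10] remarks that he knows of no case in which the Kronecker product constraints of [1] make a relaxation exact for all objectives. Theorem 1.1 explains this for convex bodies with $d\ge4$: whenever such constraints in $X$ give exactness, (2) already does.

**Example 7.2.** Remove from a large ball in $\mathbb R^d$, $d\ge4$, the open unit balls centered at all points of a segment, with their closures inside the interior. This is a one-parameter semi-infinite system modeling a moving exclusion zone. The hollow is convex but not an ellipsoid, so no finite system of LMIs in $X$ is exact.

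**Example 7.3.** Theorem 1.1 fails for $d=3$. A tetrahedron violates (N), but its cone $\mathbb J$ is the cone of $4\times4$ doubly nonnegative matrices [2].

**Example 7.4.** The assumption on contacts cannot simply be dropped. Remove both open half-balls from the unit ball, so that
$$S=\{|u|=1\}\cup\{|u|\le1,\ u_1=0\}.$$
Let $B=\operatorname{diag}(-1,\dots,-1,1)$, and let $B'$ be $B$ with its first entry replaced by zero. Then
$$\mathbb J(S)=\{X\succeq0:\ \langle B,X\rangle\ge0,\ \ X\succeq\langle B,X\rangle B'\}.$$
The inclusion $\subseteq$ follows from the reverse Cauchy–Schwarz inequality.

For the converse, it suffices to treat $X\succ0$. Put $\delta=\langle B,X\rangle$, and let $Y$ be the Schur complement of $X_{11}$. On the last $d$ coordinates we have $Y\succeq\delta B'$. So the positive eigenvalue $\lambda$ of $Y^{1/2}B'Y^{1/2}$ is at least $\delta$. Let $v$ be a corresponding unit eigenvector, and put $x=(0,\sqrt{\delta/\lambda}\,Y^{1/2}v)$. Then $xx^T$ comes from the disc. The remainder $X-xx^T$ is positive semidefinite and orthogonal to $B$, so it comes from the sphere.

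## 8. Concluding remarks

For the regions in Theorems 1.1 and 1.2, the existence of a non-intersecting representation is equivalent to an intrinsic property of the exact relaxation, namely that it is spectrahedral. Neither larger LMIs nor hyperbolic constraints in $X$ give further exact cases.

The results do not cover auxiliary variables, which do give more. For example, the intersection of two balls has an exact lifted relaxation [10]. We do not know which smooth non-quadric bodies have lifted descriptions, or whether Theorem 1.2 holds for $d=3$. Unbounded regions and hollows that share a wall, as in Example 7.4, also remain to be classified.
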